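\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Lm}{L_{\mathrm{max}}}

\begin{document}

\title{When Maximized Over Partitions, $t$-Based Cluster Enumeration Criteria Count Three Separated Clusters but Can Overcount Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust Bayesian cluster enumeration scores a partition of the data by a multivariate $t_\nu$ likelihood minus a penalty, and successive criteria have refined this penalty. We determine how far such refinements can go. The $N$ observations are drawn from a mixture of $K$ sufficiently separated $t_\nu$ distributions with known $\nu\ge2$, and the criterion is maximized over partitions into at most $\Lm$ clusters of size at least $N^{2/3}$. For $K\le3$, the existing criteria are consistent in every dimension. For $K\ge4$ clusters of equal weight and scatter, every penalty of order $o(N)$ overestimates $K$ if $\Lm>K$, in every dimension and for every arrangement of the centroids. If all centroid distances are of order $D$, the smallest consistent penalty per cluster is then of order $ND^{-\nu}$. For four such $t_3$ clusters on the line and any $o(N)$ penalty, the estimate converges to $\Lm$, whatever its value. The threshold between three and four comes from a sharp inequality for the gain that a small $t_\nu$ cluster can obtain at the expense of a large one.
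\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{stimating} the number of clusters is harder when the data has heavy tails, because distant observations are easily mistaken for further clusters. Teklehaymanot, Muma, and Zoubir \cite{tmz} addressed this difficulty by extending their Bayesian criterion \cite{tmz0} to multivariate $t_\nu$ candidate models. They obtained an asymptotic penalty and a finite sample penalty based on the Fisher information. Schroth and Muma \cite{sm} later extended both to elliptical distributions and M-estimators. This raises the question of how much can be achieved by improving the penalty while the data fidelity term is kept.

That term is a classification likelihood \cite{symons}, since each observation is assigned to a single cluster. Large sample theory for this and related objectives connects the sample optimum to a population optimum, see Bryant \cite{bryant}, Baudry \cite{baudry}, and, for elliptical models, Gallegos and Ritter \cite{gr}. The familiar error of such criteria is to merge overlapping components \cite{icl}. Overestimation in mixture models has been traced to outliers \cite{hennig}, to misspecification \cite{cai,rajkowski}, or to priors that favor very small clusters \cite{mh}. One would therefore expect the criteria of \cite{tmz} to favor the correct number of clusters when the model is exact, the clusters are far apart, and very small clusters are excluded.

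We show that, for known $\nu\ge2$, this expectation is right for up to three clusters and wrong from four clusters on. To our knowledge, neither statement has been established before. The cause is the polynomial tail. Far from all centroids, $K$ clusters of equal weight and scatter contribute equally to the density of the data, but a hard assignment accounts for only one of them. An additional cluster in this common tail recovers a factor $K$. It also pays a price, because a piece of a tail is not $t_\nu$ distributed. We prove that the smallest possible price is a factor $\kappa$, given by a one-dimensional minimization, and that $3<\kappa<4$ for all $\nu\ge2$ and all dimensions. It is approached by a thin layer around a distant hyperplane.

Our results concern the ranking of partitions by the criteria. The algorithm in \cite{tmz} evaluates only one partition for each number of clusters, supplied by expectation maximization (EM), and we do not claim that it finds the better scoring partitions constructed here. Our device of inserting a component of small weight is the hard assignment analogue of the directional derivative of a mixture likelihood \cite{lindsay}.

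Section~\ref{sec:prob} defines the estimator and Section~\ref{sec:ineq} states the sharp inequality. Section~\ref{sec:main} contains the results on cluster enumeration, Section~\ref{sec:comp} applies them to the existing criteria, and Section~\ref{sec:concl} concludes. The proofs are given in the appendices.

{\bf Notation:} boldface letters denote vectors and matrices; $\|\cdot\|$ is the Euclidean norm; $|\cdot|$ is the determinant or the absolute value; $\log_+y=\max(\log y,0)$; $\triangleq$ marks a definition; integrals without limits extend over the whole space; $O_P$ and $o_P$ refer to $N\to\infty$ with the data distribution and $\Lm$ fixed; $c$ and $C$ are positive constants that may change between occurrences.

\section{Problem Formulation}
\label{sec:prob}
Let $r\ge1$ be the dimension and $p\triangleq(\nu+r)/2$. The $t_\nu$ density with centroid $\bm\mu$ and positive definite scatter matrix $\bm\Psi$ is
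\[
g(\x;\bm\mu,\bm\Psi)=\frac{c_0|\bm\Psi|^{-1/2}}{\left(\nu+(\x-\bm\mu)^\top\bm\Psi^{-1}(\x-\bm\mu)\right)^{p}},
\]
where $c_0$ depends on $\nu$ and $r$. Throughout, we assume that
\begin{description}
\item[$(\mathcal{A}.1)$] $\nu\ge2$ is known, and $\x_1,\ldots,\x_N$ are independent with density $f=\sum_{k=1}^Kf_k$, where $f_k=\pi_kg(\cdot;\bm\mu_k,\bm\Psi_k)$ and $\pi_k>0$.
\end{description}
Let $s^2$ and $s^2/\omega$ be the largest and the smallest of all eigenvalues of $\bm\Psi_1,\ldots,\bm\Psi_K$. The separation and the diameter are
\[
D\triangleq\min_{j\ne k}\frac{\|\bm\mu_j-\bm\mu_k\|}{s},\qquad
\Lambda\triangleq\max_{j,k}\frac{\|\bm\mu_j-\bm\mu_k\|}{s},
\]
with $D=\infty$ if $K=1$. These quantities may be computed in any one affine coordinate system. For a common scatter matrix, we can thus take $\omega=1$, and $D$ and $\Lambda$ are Mahalanobis distances.

For a partition $\cP=\{\cX_1,\ldots,\cX_l\}$ of the data with cluster sizes $N_m$, the data fidelity term of \cite{tmz} is, up to the constant $N\log N$,
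\begin{equation}
\ell(\cP)\triangleq\sum_{m=1}^l\sum_{\x_n\in\cX_m}\log\left(\frac{N_m}{N}g(\x_n;\hat{\bm\mu}_m,\hat{\bm\Psi}_m)\right).
\label{eq:fid}
\end{equation}
Here $(\hat{\bm\mu}_m,\hat{\bm\Psi}_m)$ is the unconstrained maximum likelihood estimate from $\cX_m$, as in the derivation of the criteria in \cite{tmz}. We also assume throughout that
\begin{description}
\item[$(\mathcal{A}.2)$] the candidates are all partitions with $1\le l\le\Lm$ and $\min_mN_m\ge N^{2/3}$, where $\Lm\ge K$ is fixed.
\end{description}
The size bound rules out degenerate fits to a handful of points. Given a possibly data dependent penalty $\eta(\cP)$, let $\hat K$ be the number of clusters of any candidate that maximizes $\ell(\cP)-\eta(\cP)$. We write $\eta^*$ for the maximum of $|\eta(\cP)|$ over all candidates.

\section{A Sharp Inequality for Small Clusters}
\label{sec:ineq}
We call a positive multiple $G$ of a $t_\nu$ density a \emph{component}, and $\tau(G)\triangleq\int G$ its \emph{mass}. Equivalently, $G=Q^{-p}$ for a positive quadratic polynomial $Q$ with positive definite leading form. If the data is described by a component $F$, then reassigning points to $G$ wherever this is favorable gains $\int F\log_+(G/F)$. With $Z_p\triangleq\int_{\mathbb R}(1+u^2)^{-p}du$, define
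\begin{equation}
\kappa\triangleq\min_{b>0}\frac{eZ_p}{2b}\exp\left(p\int_0^1\log(1+b^2u^2)\,du\right).
\label{eq:kappa}
\end{equation}

\begin{theorem}
\label{th:ineq}
Let $\nu\ge2$ and $r\ge1$. For all components $F$ and $G$ with $\alpha\triangleq\tau(G)/\tau(F)<1$,
\begin{equation}
\boxed{\int F\log_+\frac GF\le\frac{\tau(G)}{\kappa\,(1-\alpha^{1/p})^p}.}
\label{eq:ineq}
\end{equation}
The constant $\kappa$ cannot be increased, and $3.24<\kappa<3.84$.
\end{theorem}
\begin{proof}
The integral is decomposed along a pencil of lines determined by $F$ and $G$. An inversion on each line leads to a weighted univariate inequality. See Appendix~\ref{app:A}.
\end{proof}
For example, $\kappa\approx3.50$ for $\nu=3$ and $r=2$. Giving weight $\tau$ to a new cluster costs about $\tau$ per observation, since the other weights must shrink. By Eq.~\eqref{eq:ineq}, the new cluster can recover at most about $\tau/\kappa$ from each true cluster. Three clusters cannot cover the cost. Four can, provided that their tails are comparable.

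\section{Limits of Robust Bayesian Cluster Enumeration}
\label{sec:main}
\subsection{At Most Three Clusters}
\begin{theorem}
\label{th:three}
Let $K\le3$. There is a $D_0$, depending only on $\nu$, $r$, and the weights $\pi_k$, such that $\Pr(\hat K=K)\to1$ whenever $D\ge D_0$ and $\eta^*=o_P(N^{2/3})$.
\end{theorem}
\begin{proof}
Every nearly optimal fit contains $K$ components close to the true ones. By Theorem~\ref{th:ineq}, deleting the others improves the fit in proportion to their mass. See Appendix~\ref{app:D}.
\end{proof}
The scatter matrices are arbitrary here, and the penalty may be zero.

\subsection{Four or More Clusters}
Let $\pi_{\max}\triangleq\max_k\pi_k$, and consider the condition
\begin{description}
\item[$(\mathcal{A}.3)$] $\kappa\,\pi_{\max}\,\omega^{r+\nu/2}<1$.
\end{description}
It holds for $K\ge4$ clusters of equal weight and scatter, and it persists under small changes of the weights and scatter matrices.

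\begin{theorem}
\label{th:four}
Assume $(\mathcal{A}.3)$ and $\Lm>K$. There are $c_1,D_0>0$, depending only on $\nu$, $r$, $\omega$, and the weights, such that for $D\ge D_0$, with probability tending to one,
\begin{equation}
\boxed{\max_{\cP:\,l=K+1}\ell(\cP)\ge\max_{\cP:\,l\le K}\ell(\cP)+c_1N\Lambda^{-\nu},}
\label{eq:gap}
\end{equation}
where the maxima run over candidates. Hence $\Pr(\hat K>K)\to1$ for every penalty with $\eta^*=o_P(N)$.
\end{theorem}
\begin{proof}
A component that is nearly extremal in Eq.~\eqref{eq:ineq} is inserted at a distance of order $s\Lambda$ from the centroids. See Appendix~\ref{app:D}.
\end{proof}

\begin{corollary}
\label{co:lin}
Let $\eta(\cP)=\lambda Nl$ with fixed $\lambda\ge0$. In the setting of Theorem~\ref{th:four}, $\Pr(\hat K>K)\to1$ if $\lambda<c_1\Lambda^{-\nu}/K$. Conversely, for any $K$ and any scatter matrices, $\Pr(\hat K=K)\to1$ if $D\ge D_0$ and $C_1D^{-\nu}<\lambda<\lambda_0$. Here $C_1,\lambda_0,D_0>0$ depend only on $\nu$, $r$, and the weights.
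\end{corollary}
Thus, under $(\mathcal{A}.3)$ and for bounded $\Lambda/D$, the smallest consistent penalty per cluster has the exact order $ND^{-\nu}$ as $D$ grows. The corollary is also proved in Appendix~\ref{app:D}.

\subsection{The Size of the Overestimate}
The error is not limited to one additional cluster.
\begin{theorem}
\label{th:max}
Let the clusters have equal weight and scatter, and let $\eta^*=o_P(N)$. Then
\begin{equation}
\boxed{\Pr(\hat K=\Lm)\to1}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] $r=1$, $\nu=3$, $K=4$, and $D\ge D_0$, where $D_0$ is an absolute constant that does not depend on $\Lm$;
\item[(ii)] $r\ge1$ and $K\ge4$ are arbitrary, $\nu\ge\nu_0(r,K,\Lm)$, and $D\ge D_0(\nu,r,K,\Lm)$.
\end{enumerate}
\end{theorem}
\begin{proof}
A component that covers too much of the remote tail does not pay for its weight. Each optimal fit therefore leaves room for one more cluster farther out. See Appendix~\ref{app:D}.
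\end{proof}

\section{Consequences for Existing Bayesian Criteria}
\label{sec:comp}
The three criteria compared in \cite{tmz} share Eq.~\eqref{eq:fid} and have the penalties
\begin{align*}
\text{BIC}_{t_\nu}:&\quad\eta=\frac q2\sum_{m=1}^l\log\max\Bigl(\sum_{\x_n\in\cX_m}w_n^2,\;N_m\Bigr),\\
\text{BIC}_{\mathrm{F}t_\nu}:&\quad\eta=\frac12\sum_{m=1}^l\log|\hat{\bm J}_m|,\\
\text{BIC}_{\mathrm{O}t_\nu}:&\quad\eta=\frac{ql}2\log N.
\end{align*}
Here $q=r(r+3)/2$, $\hat{\bm J}_m$ is the observed Fisher information of the $m$th cluster, and
\[
w_n=\frac{2p}{\nu+(\x_n-\hat{\bm\mu}_m)^\top\hat{\bm\Psi}_m^{-1}(\x_n-\hat{\bm\mu}_m)}.
\]
\begin{proposition}
\label{pr:pen}
Each of these penalties satisfies $\eta^*=O_P(\log N)$.
\end{proposition}
The proof is in Appendix~\ref{app:C}. Consequently, Theorems~\ref{th:three}--\ref{th:max} apply to all three criteria, and to any correction of them by terms that are uniformly $O_P(\log N)$.

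\begin{remark}
The experiment Data-4 in \cite{tmz} has five planar $t_3$ clusters with identity scatter and proportions below $1/4$, so its parameters satisfy $(\mathcal{A}.3)$. Its good results do not conflict with ours. It uses EM partitions, at most $2500$ observations, and centroids spread over $[-200,200]^2$, so that $N\Lambda^{-\nu}$ is negligible. Increasing the separation postpones the failure in Theorem~\ref{th:four} to larger samples, but does not remove it.
\end{remark}

\begin{remark}
Eq.~\eqref{eq:gap} covers every candidate with at most $K$ clusters, whichever algorithm produces it. In that setting, a two-step method with a sublinear penalty can be consistent only because its first step misses a partition that its own criterion prefers.
\end{remark}

\section{Conclusion}
\label{sec:concl}
We studied $t_\nu$-based criteria, maximized over partitions without very small clusters, on correctly specified and well separated mixtures with $\nu\ge2$. Three is the largest number of clusters for which a sublinear penalty can guarantee consistency, and the existing criteria attain this limit. Going further requires a penalty linear in the sample size, a different data fidelity term, or a restricted set of partitions. We have not treated $\nu<2$, and we do not know whether the overestimate can grow without bound with $\Lm$ for a fixed mixture in dimension $r\ge2$.

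\appendices

\section{Proof of Theorem~\ref{th:ineq}}
\label{app:A}
\subsection{Bounds on the Constant}
Let $U$ be uniform on $[-1,1]$, let $g_b(u)\triangleq b(1+b^2u^2)^{-p}/Z_p$, and put $k(b)\triangleq-\log2-\E\log g_b(U)$. Then $\log\kappa=1+\min_bk(b)$. The minimum exists because $k(b)\to\infty$ as $b\to0$ or $b\to\infty$.

We use the cut criterion \cite{kn}: if $Y$ and $Y'$ have equal means and $\Pr(Y'\le y)-\Pr(Y\le y)$ changes sign once, from $+$ to $-$, then $\E\phi(Y)\le\E\phi(Y')$ for convex $\phi$. If $X$ has a positive symmetric unimodal density, the distribution function of $|X|$ is concave and below one. It therefore crosses that of $|U|$ at most once, from above. So
\begin{equation}
\E\phi(V(U))\le\E\phi(V(X))
\label{eq:cx}
\end{equation}
for convex $\phi$, whenever $V(u)$ is strictly monotone in $|u|$ and $\E V(U)=\E V(X)$.

First take $X\sim\mathcal N(0,1/3)$ and $V(u)=u^2$. Since $\log g_b$ is convex in $u^2$, Eq.~\eqref{eq:cx} and Gibbs' inequality give
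\[
\E\log g_b(U)\le\E\log g_b(X)\le-\tfrac12\log(2\pi e/3).
\]
Hence $\kappa\ge\sqrt{\pi e^3/6}>3.24$.

Next let $b$ minimize $k$, and take $X\sim g_b$ and $V(u)=1/(1+b^2u^2)$. The equation $k'(b)=0$ reads $\E V(U)=1-1/(2p)$, which equals $\E V(X)$. For the density $g_*(u)=\frac{\sqrt3}{2}(1+3u^2)^{-3/2}$ and $t=3/b^2$,
\[
\log\frac{g_*}{g_b}=\text{const}-(p-\tfrac32)\log V-\tfrac32\log(t+(1-t)V).
\]
This is convex in $V$ because $p\ge3/2$. Thus $\E\log(g_*/g_b)(U)\le\E\log(g_*/g_b)(X)\le0$, and
\[
\kappa\le\frac e2\,e^{-\E\log g_*(U)}=\frac8{\sqrt3}\,e^{\pi/\sqrt3-2}<3.84.
\]

\subsection{Univariate Inequalities}
A \emph{profile} is a function $\tilde G=\tilde Q^{-p}$ on $\mathbb R$, where $\tilde Q$ is a positive polynomial of degree two. Parts (b) and (c) below are needed only for Theorem~\ref{th:max}.

\begin{lemma}
\label{le:line}
Every profile satisfies
\begin{equation}
\int\log_+\tilde G\le\frac1\kappa\int\tilde G,
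\label{eq:flat}
\end{equation}
and some profile gives equality. Moreover,
\begin{equation}
\int|u|^{\nu-1}\log_+\tilde G(u)\,du\le\varrho\int|u|^{\nu-1}\tilde G(u)\,du
\label{eq:weighted}
\end{equation}
holds with
\begin{enumerate}
\item[(a)] $\varrho=1/\kappa$ in all cases;
\item[(b)] $\varrho=0.23$ if $r=1$, $\nu=3$, and $\tilde G(0)\ge1$;
\item[(c)] $\varrho=C(B,r)/\sqrt\nu$ if $\tilde G(0)\ge B^{-2p}$, where $B>1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Eq.~\eqref{eq:flat}, an affine substitution reduces to $\tilde G=ag_1$ with $a>0$. The left side is the supremum over $b>0$ of
\[
\int_{-b}^b\log\tilde G=2b\log\frac{ae^{-k(b)}}{2b}\le ae^{-1-k(b)}\le\frac a\kappa.
\]
Equality holds if $b$ minimizes $k$ and $a=2b\kappa$.

(a) After scaling $u$, write $\tilde G=a(1+z^2)^{-p}$ with $z=u-u_0$. Let $\phi(y)=y/\kappa-\log_+y$. Since $\kappa>e$, the set where $\phi<0$ is an interval $(y_1,y_2)$. We claim that, for all $z_0\ge0$,
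\[
T(z_0)\triangleq\int_{z_0}^\infty\phi\left(a(1+z^2)^{-p}\right)dz\ge0.
\]
Put $a_0=a(1+z_0^2)^{-p}$. If $a_0>y_2$, increasing $z_0$ until $a_0=y_2$ only decreases $T$, so assume $a_0\le y_2$. The substitution $z(t)=\sqrt{z_0^2+(1+z_0^2)t^2}$ gives
\[
T(z_0)=\int_0^\infty\phi\left(a_0(1+t^2)^{-p}\right)z'(t)\,dt.
\]
The first factor is nonpositive before some $t_*\ge0$ and nonnegative after it. The second is nonnegative and nondecreasing. Hence $T(z_0)\ge z'(t_*)\int_0^\infty\phi(a_0(1+t^2)^{-p})dt$, which is nonnegative by Eq.~\eqref{eq:flat}.

Because $\nu\ge2$, the function $W(z)=|u_0+z|^{\nu-1}+|u_0-z|^{\nu-1}$ is even and convex, hence nondecreasing for $z\ge0$. Therefore
\[
\int|u|^{\nu-1}\phi(\tilde G)\,du=W(0)T(0)+\int_0^\infty T\,dW\ge0.
\]

(b) Now $p=2$, and $\tilde G(0)\ge1$ means that $a=(1+b^2)^2$ with $b\ge|u_0|$. We may assume $b>0$. Direct integration gives
\[
\int\log_+\tilde G=8(b-\arctan b),\quad\int u^2\tilde G=\frac{\pi a}2(1+u_0^2).
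\]
The ratio $\log\tilde G/(b^2-z^2)$ decreases in $|z|$ on $(-b,b)$. So the mean of $z^2$ under the weight $\log_+\tilde G$ is at most its mean under the weight $b^2-z^2$, which is $b^2/5$. The ratio of the two integrals in Eq.~\eqref{eq:weighted} is thus at most
\[
\frac{16(b-\arctan b)}{\pi(1+b^2)^2}\cdot\frac{u_0^2+b^2/5}{u_0^2+1}.
\]
The last factor is largest at $u_0^2=0$ or $u_0^2=b^2$. Also $b-\arctan b\le\frac13b^3(1+b^2)^{-3/5}$, as follows by differentiating and using $(1+b^2)^{3/5}\le1+3b^2/5$. With $t=b^2/(1+b^2)$, we obtain the bound
\[
\max\left(\frac{16}{15\pi}t^{5/2}(1-t)^{1/10},\;\frac{32}{5\pi}t^{5/2}(1-t)^{11/10}\right).
\]
The two terms peak at $t=25/26$ and $t=25/36$, respectively, and both peak values are below $0.223$.

(c) Here constants depend only on $B$ and $r$. Scale and reflect $u$ so that $\tilde G=(z^2+a)^{-p}$ with $z=u-u_0$ and $u_0\ge0$. Then $u_0\le B$. We may assume $a=1-b^2$ with $0<b<1$, since otherwise $\log_+\tilde G=0$. Put $u_1=u_0+b\le2B$. For $0<z<b$, we have $u_0+z\le u_1e^{-(b-z)/u_1}$, and the weighted arithmetic-geometric mean inequality gives $z^2+a\ge(z/b)^{2b^2}$. So the left side of Eq.~\eqref{eq:weighted} is at most
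\[
4pb^3u_1^{\nu-1}\int_0^1e^{-\theta t}\log\frac1{1-t}\,dt,\qquad\theta=\frac{(\nu-1)b}{u_1}.
\]
The integral is at most $C/\theta^2$, so this expression is at most $Cu_1^\nu/\nu$.

On the right side, the integrand is $u_1^{\nu-1}e^{\chi(z)}$ near $z=b$, where
\[
\chi(z)=(\nu-1)\log\frac{u_0+z}{u_1}-p\log(z^2+a),\qquad\chi(b)=0.
\]
For $|z-b|\le u_1/(8B\sqrt\nu)$, we have $u_0+z\ge u_1/2$ and $z^2+a\ge1/2$, so $|\chi''|\le C\nu/u_1^2$. Hence $\chi\ge-C$ on the half of this interval where $\chi'(b)(z-b)\ge0$. The integral on the right is therefore at least $cu_1^\nu/\sqrt\nu$.
\end{proof}

\subsection{Reduction to Lines}
Write $F=P^{-p}$ and $G=Q^{-p}$, and let $\varepsilon\triangleq\inf P/Q$. Integrating $G\ge\varepsilon^pF$ gives $\varepsilon\le\alpha^{1/p}$. The polynomial $R\triangleq P-\varepsilon Q$ is nonnegative. On $\{G>F\}=\{Q<P\}$, it satisfies $(1-\varepsilon)P\le R\le P$. With $\bar G\triangleq(1-\varepsilon)^{-p}G$, this yields
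\begin{equation}
F\log_+(G/F)\le R^{-p}\log_+(R^p\bar G),
\label{eq:R}
\end{equation}
where the right side is read as zero if $R=0$. It suffices to bound its integral by $\tau(\bar G)/\kappa$.

Suppose that the infimum $\varepsilon$ is attained at $\x_0$. Then $R$ is a quadratic form in $\x-\x_0$. Substitute $\x=\x_0+\bm v/u$, with $\bm v$ on the unit sphere and $u\in\mathbb R\setminus\{0\}$. Then $d\x=\frac12|u|^{-r-1}du\,d\bm v$ and $R=\rho(\bm v)/u^2$ for a quadratic form $\rho$. Directions with $\rho(\bm v)=0$ contribute nothing. For the others,
\[
R^{-p}d\x=\tfrac12\rho(\bm v)^{-p}|u|^{\nu-1}du\,d\bm v,
\]
and $\tilde G=R^p\bar G$ is a profile in $u$, because $u^2Q(\x_0+\bm v/u)$ is a positive polynomial of degree two. Apply Lemma~\ref{le:line}(a) and integrate over $\bm v$.

If the infimum is not attained, it is approached at infinity, and the leading form of $R$ has a null vector $\bm v$. On each line parallel to $\bm v$, $R$ is affine and nonnegative, hence constant. Apply Eq.~\eqref{eq:flat} on these lines. This proves Eq.~\eqref{eq:ineq}.

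\begin{lemma}
\label{le:tail}
In Eq.~\eqref{eq:ineq}, the factor $1/\kappa$ may be replaced
\begin{enumerate}
\item[(i)] by $0.23$, if $r=1$, $\nu=3$, and $\liminf_{\|\x\|\to\infty}G/F\ge1$;
\item[(ii)] by $C(B,r)/\sqrt\nu$, if $B>1$, $\alpha\le B^{-2p}$, and $\liminf_{\|\x\|\to\infty}G/F\ge(2/B^2)^p$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $\liminf P/Q>\varepsilon$, so the infimum is attained. On each line, $\tilde G(0)$ is the limit at infinity of $((P/Q-\varepsilon)/(1-\varepsilon))^p$. This is at least $1$ in case (i) and at least $B^{-2p}$ in case (ii). Use Lemma~\ref{le:line}(b) or (c) in place of (a).
\end{proof}

\subsection{Sharpness}
Let $F_\infty(\x)\triangleq\|\x\|^{-2p}$.
\begin{lemma}
\label{le:layer}
For every $\kappa'>\kappa$, there are components $G^{(t)}$, $t>0$, with $\tau(G^{(t)})=t^{-\nu}\tau(G^{(1)})$, with $\{G^{(t)}>F_\infty\}\subset\{\|\x\|\ge t\}$, and with
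\begin{equation}
\int F_\infty\log_+\frac{G^{(t)}}{F_\infty}\ge\frac{\tau(G^{(t)})}{\kappa'}.
\label{eq:layer}
\end{equation}
\end{lemma}
\begin{proof}
Let $a(1+z^2)^{-p}$ give equality in Eq.~\eqref{eq:flat}. Write $\x=(x_1,\bm y)$ and $\zeta=\sqrt{1+\|\bm y\|^2}$, and consider
\[
G(\x)=a\left(1+\|\bm y\|^2+(x_1-1)^2/\sigma^2\right)^{-p}.
\]
Substituting $x_1=1+\sigma\zeta z$ gives $G=a\zeta^{-2p}(1+z^2)^{-p}$ and $\tau(G)=\sigma aZ_p\int\zeta^{1-2p}d\bm y$. The last integral is finite, and is read as $1$ if $r=1$. For fixed $(z,\bm y)$, we have $F_\infty\to\zeta^{-2p}$ as $\sigma\to0$. By Fatou's lemma,
\[
\liminf_{\sigma\to0}\frac1\sigma\int F_\infty\log_+\frac G{F_\infty}\ge\frac{aZ_p}\kappa\int\zeta^{1-2p}d\bm y.
\]
So $G$ satisfies Eq.~\eqref{eq:layer} for a small $\sigma$. Since $G$ is bounded, $\{G>F_\infty\}$ avoids a ball around the origin. Replacing $G(\x)$ by $t^{-2p}G(\x/t)$ dilates this set by $t$ and multiplies both sides of Eq.~\eqref{eq:layer} by $t^{-\nu}$. Rescaling $t$ by a constant finishes the proof.
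\end{proof}
If two positive functions satisfy $F\ge aF_\infty$ and $h\le a'F_\infty$ on $\{\|\x\|\ge t\}$, then $G=a'G^{(t)}$ satisfies
\begin{equation}
\int F\log_+\frac Gh\ge\frac{a}{a'\kappa'}\,\tau(G).
\label{eq:use}
\end{equation}
Let $h=F$ be a component with identity scatter. As $t\to\infty$, we can let $a/a'\to1$, while $\tau(G)\to0$. Hence $\kappa$ cannot be increased, and Theorem~\ref{th:ineq} is proved.

\section{The Population Criterion}
\label{app:B}
A \emph{configuration} $\cG=(G_1,\ldots,G_l)$ is a list of components of total mass one. With $h\triangleq\max_mG_m$, put
\begin{align*}
S(\cG)&\triangleq\int f\log(h/f),\\
S^{[M]}(\cG)&\triangleq\int f\max(\log(h/f),-M).
\end{align*}
The ratio of two components is bounded, so $\log(h/f)$ is bounded. Let $S_l$ be the supremum of $S$ over configurations with at most $l$ components, and let $S_0=-\infty$. Jensen's inequality gives $S_l\le0$.

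Let $H\triangleq\max_kf_k$. Since $f\le KH$, we have $f\log(f/H)\le K(f-H)$. Further, $\int(f-H)$ is at most the sum over $k$ of the mass of $f_k$ outside the ball of radius $sD/2$ around $\bm\mu_k$. Therefore
\begin{equation}
-C_1D^{-\nu}\le S_K\le S_l\le0\qquad(l\ge K).
\label{eq:range}
\end{equation}

\begin{lemma}
\label{le:compact}
Let $F$ be a fixed finite sum of components. If $\tau(G_n)\le1$ and $\inf_n\int\sqrt{FG_n}>0$, then $G_n/G\to1$ uniformly along a subsequence, for some component $G$.
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality bounds the masses from below. Suppose that an eigenvalue of the scatter matrix of $G_n$ tends to zero along a subsequence. Then $G_n$ concentrates on slabs of vanishing width, whose $F$-mass vanishes. If an eigenvalue tends to infinity, or the centroid escapes while the scatter stays bounded, the $G_n$-mass of every fixed ball vanishes. In each case, Cauchy--Schwarz on the set and on its complement gives $\int\sqrt{FG_n}\to0$. So the parameters stay in a compact set, and a subsequence converges. After homogenization, the polynomials $G_n^{-1/p}$ are quadratic forms on $\mathbb R^{r+1}$ with a positive definite limit. Hence the ratios converge uniformly.
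\end{proof}

We say that $G$ is $\delta$-\emph{close} to $F$ if $e^{-\delta}\le G/F\le e^\delta$ everywhere. A configuration is $\delta$-\emph{localized} if $l\ge K$ and, after relabeling, $G_k$ is $\delta$-close to $f_k$ for each $k\le K$. The other components are called \emph{surplus}. Their total mass is at most $1-e^{-\delta}\le\delta$.

\begin{lemma}
\label{le:local}
For each $\delta\in(0,1)$, there are $\gamma,D_0>0$, depending only on $\delta$, $\nu$, $r$, and the weights, with the following property. If $D\ge D_0$, every configuration of any length with $S^{[1]}(\cG)\ge-\gamma$ is $\delta$-localized.
\end{lemma}
\begin{proof}
Let $\pi_{\min}=\min_k\pi_k$. We may decrease $\delta$ so that $e^\delta(1-\pi_{\min})\le1-\pi_{\min}/2$. The function $\psi(y)\triangleq\log_+(ey)$ satisfies $\psi(y)\le2\sqrt y$ and $\psi(y)\le y$. For $y>0$, equality in the latter holds only at $y=1$.

\emph{Step 1.} There is a $\beta>0$ such that
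\begin{equation}
A_k(G)\triangleq\int f_k\psi(G/f_k)\le(1-\beta)\tau(G)
\label{eq:beta}
\end{equation}
whenever $\tau(G)\le1$ and $G$ is not $\delta$-close to $f_k$. By affine invariance, take $f_k=\pi_kg(\cdot;\bm0,\bm I)$. Suppose that $A_k(G_n)/\tau(G_n)\to1$ for such components. Theorem~\ref{th:ineq}, applied to $eG_n$, bounds this ratio by $e/\kappa+o(1)$ along any subsequence with vanishing mass. Since $e<\kappa$, the masses are bounded below, and so is $\int\sqrt{f_kG_n}$. Lemma~\ref{le:compact} yields a limit $G$ with $A_k(G)=\tau(G)$. Thus $G=f_k$, and some $G_n$ is $\delta$-close to $f_k$, a contradiction.

\emph{Step 2.} Let $\mathcal B_k$ be the ball of radius $s\sqrt D$ around $\bm\mu_k$, or $\mathbb R^r$ if $K=1$. In this proof, $o(1)$ refers to $D\to\infty$ and is uniform in $\cG$ and in the centroids and scatter matrices of $f$. The mass of $f_k$ outside $\mathcal B_k$ is $o(1)$.

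Any $t_\nu$ distribution gives probability at most $4\sqrt D/(D-2\sqrt D)=o(1)$ to all but one of the balls. Indeed, project two balls onto the line through their centers. Their images have length $2s\sqrt D$ and a gap $d\ge s(D-2\sqrt D)$. One of them is at distance at least $d/2$ from the mode of the projected density, and by unimodality that density is at most $2/d$ there.

Let $\mathcal B_{k(m)}$ be a ball of largest $G_m$-mass. Start from $f\psi(h/f)\le\sum_kf_k\psi(h/f_k)$. Outside $\mathcal B_k$, bound the $k$th term by $2\sqrt{f_kh}$, whose integral there is $o(1)$. Inside $\mathcal B_k$, bound it by $\sum_mf_k\psi(G_m/f_k)$, and use $\psi(y)\le y$ if $k\ne k(m)$. This gives
\[
1+S^{[1]}(\cG)=\int f\psi(h/f)\le\sum_mA_{k(m)}(G_m)+o(1).
\]
By Eq.~\eqref{eq:beta} and $A_k(G)\le\tau(G)$, the components that are $\delta$-close to no $f_k$ have total mass at most $(\gamma+o(1))/\beta$. This is less than $\pi_{\min}/2$ for small $\gamma$ and large $D$.

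\emph{Step 3.} We also have $1-\gamma\le\int f\psi(h/f)\le\int h$. Two components $\delta$-close to the same $f_k$ would give $\int h\le1-e^{-\delta}\pi_k$, which is impossible for small $\gamma$. So the close components can be matched injectively to the $f_k$. If there were fewer than $K$ of them, their mass would be at most $e^\delta(1-\pi_{\min})\le1-\pi_{\min}/2$, contrary to Step 2.
\end{proof}

From now on, $\delta$ is chosen first, $\gamma$ is taken from Lemma~\ref{le:local}, and $D\ge D_0$. By Eq.~\eqref{eq:range} and $S\le S^{[1]}$, we can enlarge $D_0$ so that
\begin{equation}
S_{K-1}\le-\gamma<-\gamma/2\le S_K.
\label{eq:under}
\end{equation}

We use two operations. Inserting a component $G$ and dividing all components by $1+\tau(G)$ gives a configuration $\cG^+$ with
\begin{equation}
S(\cG^+)-S(\cG)\ge\int f\log_+(G/h)-\tau(G).
\label{eq:insert}
\end{equation}
Now let $\cG$ be $\delta$-localized. Deleting a set $\mathcal E$ of surplus components and renormalizing gives a configuration $\cG^-$ with
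\begin{align}
S(\cG^-)-S(\cG)&\ge\sum_{G\in\mathcal E}\bigl(\tau(G)-I(G)\bigr),\label{eq:delete}\\
I(G)&\triangleq\sum_{k=1}^K\int f_k\log_+(e^\delta G/f_k).\nonumber
\end{align}
To see this, let $h_-$ be the maximum of the remaining components. Then $\log(h/h_-)\le\sum_{G\in\mathcal E}\log_+(G/h_-)$, and $h_-\ge e^{-\delta}f_k$ for every $k$. Renormalization adds at least the deleted mass to $S$.

Since $\tau(G)\le\delta$ for a surplus component, Theorem~\ref{th:ineq} gives
\begin{equation}
I(G)\le(1+\xi_\delta)K\varrho\,\tau(G)
\label{eq:I}
\end{equation}
with $\varrho=1/\kappa$. Here $\xi_\delta\to0$ as $\delta\to0$, at a rate that depends only on $\nu$, $r$, and the weights. The values of $\varrho$ from Lemma~\ref{le:tail} can be used if its hypotheses hold for $e^\delta G$ and every $f_k$.

\begin{lemma}
\label{le:attain}
If $l\ge K$ and $S_l>S_{l-1}$, then $S_l$ is attained by a $\delta$-localized configuration with $l$ components. Each of its surplus components satisfies $I(G)>\tau(G)$.
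\end{lemma}
\begin{proof}
Along a maximizing sequence, the configurations eventually have $l$ components and are $\delta$-localized. By Eq.~\eqref{eq:delete}, each surplus component satisfies
\[
I(G)-\tau(G)\ge S(\cG)-S_{l-1},
\]
and the right side has a positive limit. As $\log_+y\le\sqrt y$, the integral $\int\sqrt{fG}$ is bounded below. The same holds for the other components by closeness. Lemma~\ref{le:compact} gives a subsequence along which $\log h$ converges uniformly. Its limit attains $S_l$ and satisfies the displayed inequality.
\end{proof}

\section{From the Population to the Sample}
\label{app:C}
\subsection{Bounds on the Fitted Parameters}
We use two standard facts \cite[Secs.~2.5--2.6]{vw}. Unions of a bounded number of positivity sets of functions from a fixed finite-dimensional vector space form a Vapnik--Chervonenkis (VC) class, as do their complements. Over the VC classes used here, empirical probabilities are uniformly within $O_P(N^{-1/2})$ of the true ones.

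With probability tending to one, the data is in general position, $\max_n\|\x_n\|\le N$, and no slab of half-width $1/N$ contains more than $N^{3/5}$ observations. The second statement uses $\nu\ge2$. The third holds because slabs form a VC class and these slabs have probability $O(1/N)$. We work on this event, with $N$ large.

For $\nu>1$, the $t_\nu$ maximum likelihood estimate exists and is unique if each affine subspace of dimension $d<r$ contains a fraction less than $(\nu+d)/(\nu+r)$ of the points \cite{kt}. This holds for every cluster of every candidate. Let $\langle\cdot\rangle$ denote the average over such a cluster. The likelihood equations and the identity of \cite{ktv} state that
\begin{equation}
\begin{gathered}
\langle w\rangle=1,\qquad\langle w\x\rangle=\hat{\bm\mu}_m,\\
\langle w(\x-\hat{\bm\mu}_m)(\x-\hat{\bm\mu}_m)^\top\rangle=\hat{\bm\Psi}_m.
\end{gathered}
\label{eq:mle}
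\end{equation}
Since $w_n\le2p/\nu$, a slab of half-width $1/N$ carries less than half of the total weight of the cluster. It follows that
\begin{equation}
\|\hat{\bm\mu}_m\|\le N,\qquad\tfrac12N^{-2}\bm I\preceq\hat{\bm\Psi}_m\preceq4N^2\bm I.
\label{eq:eig}
\end{equation}

\subsection{The Data Fidelity Term}
Put $\ell_0\triangleq\sum_n\log f(\x_n)$. Let $\cG_\cP$ be the configuration with components $(N_m/N)g(\cdot;\hat{\bm\mu}_m,\hat{\bm\Psi}_m)$.
\begin{lemma}
\label{le:sample}
Uniformly over all candidates,
\begin{equation}
\ell(\cP)-\ell_0\le N\max\bigl(S(\cG_\cP),-\gamma\bigr)+O_P(\sqrt N\log N).
\label{eq:upper}
\end{equation}
If $K\le l\le\Lm$ and $S_l>S_{l-1}$, then with probability tending to one there is a candidate with $l$ clusters and
\begin{equation}
\ell(\cP)-\ell_0\ge NS_l-O_P(\sqrt N).
\label{eq:lower}
\end{equation}
\end{lemma}
\begin{proof}
Let $h$ belong to $\cG_\cP$. Then $\ell(\cP)-\ell_0\le\sum_n\log(h/f)(\x_n)$. By Eq.~\eqref{eq:eig} and $f(\x_n)\ge cN^{-2p}$, each summand is at most $C\log N$. The set $\{\log(h/f)>y\}$ is a union of at most $\Lm$ sets $\{e^{-y/p}f^{-1/p}-Q>0\}$ with $Q$ quadratic. These sets therefore lie in a fixed VC class. Integrating the uniform deviation bound over $-M\le y\le C\log N$ gives, for fixed $M$,
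\[
\ell(\cP)-\ell_0\le NS^{[M]}(\cG_\cP)+O_P(\sqrt N\log N).
\]
If $S^{[1]}(\cG_\cP)<-\gamma$, take $M=1$. Otherwise, Lemma~\ref{le:local} gives $h\ge e^{-\delta}f/K$, so $S^{[M]}(\cG_\cP)=S(\cG_\cP)$ for $M=1+\log K$. This proves Eq.~\eqref{eq:upper}.

For Eq.~\eqref{eq:lower}, take the maximizer from Lemma~\ref{le:attain}, and assign each point to the first component that is largest there. Each of the $l$ regions has positive probability. Otherwise a component could be deleted, contrary to $S_l>S_{l-1}$. So the partition is a candidate with probability tending to one. Refitting the weights and parameters can only increase the likelihood, which gives $\ell(\cP)\ge\sum_n\log h(\x_n)$. Chebyshev's inequality for the bounded function $\log(h/f)$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:pen}}
Since the weights $w_n$ are bounded, only $\log|\hat{\bm J}_m|$ requires an argument. Standardize the cluster so that $\hat{\bm\mu}_m=\bm0$ and $\hat{\bm\Psi}_m=\bm I$. By Eq.~\eqref{eq:eig}, this changes $\log|\hat{\bm J}_m|$ by $O(\log N)$. Afterwards, $\|\x_n\|\le CN^2$ and $w_n\ge cN^{-4}$.

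Differentiate the average negative log-likelihood twice at $t=0$ along $(t\bm a,\bm I+t\bm V)$, where $\bm V$ is symmetric. Using Eq.~\eqref{eq:mle}, the quadratic form of $\hat{\bm J}_m/N_m$ is
\[
J=\|\bm a\|^2+\tfrac12\tr\bm V^2-\frac1{4p}\left\langle w^2(2\bm a^\top\x+\x^\top\bm V\x)^2\right\rangle.
\]
For each point, define $\bm y=(\x,\sqrt\nu)$, $\bm z=(\bm V\x+\bm a,\,\bm a^\top\x/\sqrt\nu)$, and $\theta=\bm y^\top\bm z/\|\bm y\|^2$. We have $w=2p/\|\bm y\|^2$ and $\langle w\|\bm z\|^2\rangle=\tr\bm V^2+(1+1/\nu)\|\bm a\|^2$. Hence
\[
J=\frac{\nu-1}{2\nu}\|\bm a\|^2+\frac12\left\langle w\|\bm z-\theta\bm y\|^2\right\rangle.
\]
Thus $\|\bm a\|^2\le4J$, and $\|\bm z-\theta\bm y\|^2\le N^CJ$ at every point of the cluster. The last coordinate of $\bm z-\theta\bm y$ gives $\theta^2\le N^CJ$. The other coordinates then give $\|\bm V\x\|^2\le N^CJ$, and so $\tr\bm V^2=\langle w\|\bm V\x\|^2\rangle\le N^CJ$. Together with $J\le\|\bm a\|^2+\frac12\tr\bm V^2$, this places all eigenvalues of $\hat{\bm J}_m$ in $[N^{-C},N^C]$, uniformly over the candidates. \hfill$\square$

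\section{Proofs of the Enumeration Results}
\label{app:D}
\subsection{Proof of Theorem~\ref{th:three}}
Since $K\le3<\kappa$, we can choose $\delta$ so that $c\triangleq1-(1+\xi_\delta)K/\kappa>0$. Deleting all surplus components and using Eqs.~\eqref{eq:delete} and \eqref{eq:I}, we find that a $\delta$-localized configuration with surplus mass $\tau$ satisfies
\begin{equation}
S(\cG)\le S_K-c\tau.
\label{eq:loss}
\end{equation}
Let $\cP$ maximize the criterion. Compare it with the $K$-cluster candidate of Lemma~\ref{le:sample}, which exists by Eq.~\eqref{eq:under}. As $\eta^*=o_P(N^{2/3})$ and $S_K\ge-\gamma/2$, Eq.~\eqref{eq:upper} gives
\[
S(\cG_\cP)\ge S_K-o_P(N^{-1/3}).
\]
With probability tending to one, $\cG_\cP$ is therefore $\delta$-localized, so that $\hat K\ge K$. By Eq.~\eqref{eq:loss}, its surplus mass is $o_P(N^{-1/3})$. Every component has mass at least $N^{-1/3}$ by $(\mathcal A.2)$, so with probability tending to one there is no surplus component. \hfill$\square$

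\subsection{Proof of Theorem~\ref{th:four}}
Choose coordinates with $s=1$ and $\bm\mu_1=\bm0$, and take $D_0\ge1$. By $(\mathcal A.3)$, there are $\kappa'>\kappa$ and $\delta>0$ such that
\[
a\triangleq c_0e^{-\delta}\omega^{-p},\qquad a'\triangleq c_0e^{2\delta}\pi_{\max}\omega^{r/2}
\]
satisfy $a>\kappa'a'$. All centroids have norm at most $\Lambda$, and $\omega^{-1}\bm I\preceq\bm\Psi_k\preceq\bm I$. So there is a $C=C(\delta,\nu,r)$ such that
\begin{equation}
f\ge aF_\infty,\quad e^\delta H\le a'F_\infty\quad\text{for }\|\x\|\ge C\Lambda.
\label{eq:far}
\end{equation}
Any configuration with at most $K$ components whose value is close enough to $S_K$ is $\delta$-localized, and hence has $h\le e^\delta H$. Insert $a'G^{(t)}$ from Lemma~\ref{le:layer} with $t=C\Lambda$. Eqs.~\eqref{eq:use} and \eqref{eq:insert} give
\[
S_{K+1}-S_K\ge\left(\frac a{\kappa'}-a'\right)\tau(G^{(1)})(C\Lambda)^{-\nu}\triangleq2c_1\Lambda^{-\nu}.
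\]
By Lemma~\ref{le:sample} and Eq.~\eqref{eq:under}, all candidates with at most $K$ clusters have $\ell(\cP)-\ell_0\le NS_K+o_P(N)$. Some candidate with $K+1$ clusters reaches $NS_{K+1}-o_P(N)$. This proves Eq.~\eqref{eq:gap}. \hfill$\square$

\subsection{Proof of Corollary~\ref{co:lin}}
The penalties of the partitions in Eq.~\eqref{eq:gap} differ by at most $\lambda NK$, which gives the first statement. For the second, take $\delta=1/2$ and $\lambda_0=\gamma/(2K)$. By Lemma~\ref{le:sample}, up to $o_P(1)$, the best value of $(\ell(\cP)-\ell_0-\eta(\cP))/N$ is at least $S_K-\lambda K$ for $l=K$. It is at most $-\gamma$ for $l<K$, and at most $-\lambda(K+1)$ for $l>K$. The first value is strictly the largest, by Eqs.~\eqref{eq:range} and \eqref{eq:under}. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:max}}
By Lemma~\ref{le:sample} and Eq.~\eqref{eq:under}, it suffices to show that $S_l>S_{l-1}$ for $K\le l\le\Lm$. This holds for $l=K$. Assume it for some $l<\Lm$, and let $\cG$ be the maximizer from Lemma~\ref{le:attain}. We show that one more component improves it.

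Choose coordinates with $\bm\Psi_k=\bm I$ and $\bm\mu_1=\bm0$, and let $\kappa'=3.9$. Eq.~\eqref{eq:far} holds with $a/a'=Ke^{-3\delta}$. Since $0.98K>3.9$, we can take $\delta$ so small that $0.98a>\kappa'a'$.

(i) Require also that $0.92(1+\xi_\delta)<1$. These choices do not involve $l$ or $\Lm$. For a surplus component $G$, the ratio $G/f_k$ has a limit as $|x|\to\infty$, which is the same for all $k$. If this limit were at least one, Lemma~\ref{le:tail}(i) and Eq.~\eqref{eq:I} would give $I(G)<\tau(G)$, contrary to Lemma~\ref{le:attain}. So $h\le e^\delta H$ for all large $|x|$. Inserting $a'G^{(t)}$ with $t$ large gives $S_{l+1}>S_l$, by Eqs.~\eqref{eq:use}, \eqref{eq:insert}, and \eqref{eq:far}.

(ii) Choose $B>2$, depending on $r$ and $\Lm$, so that any $\Lm$ cones of the form
\[
\{\x:|\bm v^\top\x|\le2\|\x\|/B\},\qquad\|\bm v\|=1,
\]
cover at most the fraction $0.02$ of the unit sphere. Choose $\nu_0$ so that $KC(B,r)/\sqrt{\nu_0}\le1/2$. For $\nu\ge\nu_0$, require also that $\xi_\delta<1$ and $K\delta e^\delta\le B^{-2p}$.

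As $\|\x\|\to\infty$, a surplus component satisfies
\[
\frac{G(\x)}{f_k(\x)}=(1+o(1))\left(\frac{\|\x\|^2}{\x^\top\bm A\x}\right)^p
\]
uniformly in the direction, with a positive definite matrix $\bm A$ that does not depend on $k$. If all eigenvalues of $\bm A$ were at most $B^2/2$, Lemma~\ref{le:tail}(ii) and Eq.~\eqref{eq:I} would again give $I(G)<\tau(G)$. So $\bm A$ has a unit eigenvector $\bm v$ with eigenvalue above $B^2/2$. Outside the corresponding cone, $\x^\top\bm A\x\ge2\|\x\|^2$. Hence $h\le e^\delta H$ for all large $\|\x\|$ outside a union $\mathcal Z$ of at most $\Lm$ such cones.

Averaging over rotations shows that some rotation of $G^{(t)}$ collects at least the fraction $0.98$ of the integral in Eq.~\eqref{eq:layer} outside $\mathcal Z$. Let $G$ be $a'$ times this rotated component. For large $t$,
\[
\int f\log_+\frac Gh\ge\frac{0.98a}{\kappa'a'}\,\tau(G)>\tau(G).
\]
Eq.~\eqref{eq:insert} gives $S_{l+1}>S_l$, which completes the induction. \hfill$\square$

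\end{document}
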